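# Pure Quaternion Tensors of Low CP Rank: Dimensions, Order Weights, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Color videos are encoded as pure quaternion tensors, but the components of a quaternion CP decomposition usually have nonzero real parts. This paper asks how much of the model survives the constraint of purity, and how the answer depends on the weights given to the six multiplication orders. For $n\times n\times n$ tensors with $R=o(n^2)$ components, the model has $12nR$ real factor parameters. We prove that the pure tensors it represents form a set of dimension $(9+o(1))nR$ if even and odd orders have equal total weight, and $(6+o(1))nR$ for all other weights. Limits of decompositions behave differently. For fixed weights, and when also $R\to\infty$, the pure limits have dimension $(\Gamma+o(1))nR$, where $\Gamma$ is $11$, $47/4$ or $12$ according to an explicit condition, provided that at least two orders are used. For a single order we obtain $\Gamma=10$ when $R=o(n)$, and the bounds $10$ and $11$ otherwise. Consequently, for all weights, a typical pure tensor that can be fitted to arbitrary accuracy has no best approximation once $R$ is large and $R/n^2$ is small.

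## 1 Introduction

The CP decomposition expresses a tensor as a sum of products of vectors. Over the quaternions $\mathbb H$, the order of the factors is part of the model. Liang, Da Silva and Zhang [2] bounded the rank of small tensors under one order, and Flamant et al. [3] developed a model with a real middle factor. Miao et al. [1] compared all six orders through the order-specified decomposition (OS-QCP), and combined them in the order-ensemble decomposition (OE-QCP)

$$
x_{ijk}=\sum_{r=1}^R\mu(a_{ir},b_{jr},c_{kr}),\qquad \mu(a,b,c)=\sum_{\pi\in S_3}\omega_\pi\Pi_\pi(a,b,c). \tag{1}
$$

Here $\Pi_\pi$ multiplies in the order $\pi$, so that $\Pi_{231}(a,b,c)=bca$. The weights are nonnegative and sum to one. OS-QCP is the case of a single order.

The main application in [1] is color video, where every entry has zero real part. On such data, the ensemble outperformed the single orders, and the weights learned in the approximation experiments stayed near $1/6$. However, nothing in (1) forces the real part to vanish, so some of the parameters must be spent on canceling it. This suggests a question: *how large is the set of pure tensors that the model can represent, and which weights make it largest?*

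The closest earlier work is that of Song, Ding and Ng [4] on pure quaternion matrices of low rank. There, one product is used and the low-rank set is closed. For real tensors, de Silva and Lim [5] showed that low-rank sets need not be closed, and the corresponding issue for OS-QCP is left open in [1]. We are not aware of a previous dimension result for pure tensors of the form (1).

Our contributions, for $n\times n\times n$ tensors, are the following.

- We determine the asymptotic dimension of the representable pure tensors for all weights and all $R=o(n^2)$. This is the whole range in which the parameters are a vanishing fraction of the data. The dimension is $9nR$ to leading order when $\omega_{123}+\omega_{231}+\omega_{312}=1/2$, and $6nR$ otherwise. Thus the uniform weights are asymptotically optimal and beat every single order by a factor of $3/2$.
- For $R\to\infty$ and $R=o(n^2)$, we determine the asymptotic dimension of the pure limits of decompositions. The coefficient of $nR$ takes the values $10$, $11$, $47/4$ and $12$. The value $10$, which belongs to single orders, is proved to be exact only for $R=o(n)$.
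- In the same regime, we deduce that the pure tensors with an exact decomposition form a lower-dimensional subset of those with least-squares infimum zero.

These results concern representability. They are consistent with the experiments in [1], but do not predict the error on a particular video.

Section 2 fixes the notation. Section 3 treats exact decompositions, Section 4 treats their limits, and Section 5 concludes.

## 2 Notation and Preliminaries

Table 1 lists the main notation. Dimensions are real unless we explicitly work over $\mathbb C$.

**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $a_0,\ \vec a$ | real part and vector part of $a\in\mathbb H$ |
| $[\![A,B,C]\!]$ | the tensor (1), with factor columns $a_r,b_r,c_r$ |
| $\mathcal M_\omega(R)$ | the set of tensors (1) with weights $\omega$ |
| $\mathcal P$ | the space of pure tensors |
| $d_\omega(n,R)$ | $\dim(\mathcal M_\omega(R)\cap\mathcal P)$ in format $n\times n\times n$ |
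| $\bar d_\omega(n,R)$ | $\dim(\overline{\mathcal M_\omega(R)}\cap\mathcal P)$, with Euclidean closure |
| $p_\nu$ | total weight of the orders with mode $\nu$ in the middle |

A real matrix applied along one mode acts on the corresponding factor matrix and commutes with taking real parts.

All sets whose dimension we take are semialgebraic, and we use the standard properties of their dimension [6]. It is preserved by closure and by injective semialgebraic maps, and does not increase under arbitrary ones. It is at most the dimension of an image plus the largest dimension of a fiber. A countable semialgebraic cover contains a set of at least the dimension of the set covered.

We also use a dimension form of the Loomis–Whitney inequality [7]. If $Y$ lies in a product of three vector spaces and $Y_{\lambda\nu}$ are its projections to pairs of them, then

$$
2\dim Y\le \dim Y_{12}+\dim Y_{13}+\dim Y_{23}. \tag{2}
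$$

To see this, choose $\dim Y$ coordinates on which $Y$ projects to a set with interior. Each of them is retained by two of the three projections.

**Definition 1 (Balanced weights).** Put

$$
\delta=\omega_{123}+\omega_{231}+\omega_{312}-\omega_{132}-\omega_{213}-\omega_{321}.
$$

The weights are *balanced* if $\delta=0$. Set $g=3$ for balanced weights and $g=2$ otherwise, and set $\rho=8-2g$.

Relabeling the modes changes at most the sign of $\delta$. Statements proved for one mode therefore apply to the others.

**Lemma 1 (Real part of the weighted product).** *The form $\tau=\operatorname{Re}\mu$ is*

$$
\tau(a,b,c)=a_0b_0c_0-a_0\,\vec b\cdot\vec c-b_0\,\vec a\cdot\vec c-c_0\,\vec a\cdot\vec b-\delta\det(\vec a,\vec b,\vec c). \tag{3}
$$

*For $c\ne0$, the real bilinear form $\tau(\cdot,\cdot,c)$ has rank at least $\rho$.*

*Proof.* Expanding $\operatorname{Re}(abc)$ gives (3) with $\delta=1$. Only the determinant changes under a permutation, which proves (3). After a rotation of the vector parts, assume $c=c_0+c_1\mathbf i$. The matrix of the form is then

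$$
\begin{bmatrix}c_0&-c_1\\-c_1&-c_0\end{bmatrix}\oplus\begin{bmatrix}-c_0&-\delta c_1\\ \delta c_1&-c_0\end{bmatrix}.
$$

The first block is invertible, and so is the second if $\delta\neq0$. ∎

## 3 Exact Decompositions of Pure Tensors

### 3.1 Dimension and Order Balance

**Theorem 1 (Dimension of the representable pure tensors).** *For all weights and all $1\le R\le n^2$,*

$$
3g-54\Big(\frac R{n^2}\Big)^{1/2}\ \le\ \frac{d_\omega(n,R)}{nR}\ \le\ 3g+72\Big(\frac R{n^2}\Big)^{1/3}.
$$

*In particular, as $R/n^2\to0$, the ratio tends to $9$ for balanced weights and to $6$ for all others.*

We start with an elementary estimate. It gives the lower bound, explains the constants when $R=o(n)$, and applies to rectangular formats.

**Proposition 1 (Rectangular formats).** *Consider the format $I_1\times I_2\times I_3$, and put $I=I_1+I_2+I_3$ and $q=\lceil\sqrt R\,\rceil$.*

*(a) If every $I_\nu\ge gq$, then $\dim(\mathcal M_\omega(R)\cap\mathcal P)\ge gRI-3g^2Rq$.*

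*(b) If every $I_\nu\le I/2$, then $\dim(\mathcal M_\omega(R)\cap\mathcal P)\le gRI+12R^2$.*

*Proof.* (a) We first find $g$-dimensional subspaces $E_1,E_2,E_3\subset\mathbb H$ on which $\mu$ is pure, such that no nonzero element of one subspace annihilates all pairs from the other two.

For balanced weights, take $E_\nu=\operatorname{Im}\mathbb H$, and use (3) and $\mu(x,x,x)=x^3$. Otherwise, since $p_1+p_2+p_3=1$, we may assume $p_3\ne1/2$. Take $E_1=E_2=\mathbb C$ and $E_3=\mathbb C\mathbf j$. All ordered products lie in $\mathbb C\mathbf j$. Moreover, $\mu(1,1,c)=c$, and the $\mathbf j$-coordinate of $\mu(a_0+a_1\mathbf i,b_0+b_1\mathbf i,\mathbf j)$ is the nondegenerate form $a_0b_0+(2p_3-1)a_1b_1$.

Give the components distinct labels $(\ell_1,\ell_2,\ell_3)\in(\mathbb Z/q)^3$ with sum zero. Any two entries of a label determine the component. Divide the first $gq$ rows of each factor matrix into $q$ groups of size $g$. In factor $\nu$, a column receives a basis of $E_\nu$ in group $\ell_\nu$ and zeros in the other groups. Its remaining entries are arbitrary in $E_\nu$.

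The resulting tensor is pure. For $i>gq$, its entries include the values of $\mu(a_{ir},\cdot,\cdot)$ on the chosen bases, and these determine $a_{ir}$. The same holds in the other modes. We have therefore parametrized a subset injectively by $gR(I-3gq)$ real numbers.

(b) Discard the components that have a zero column, leaving $s\le R$. View the factors as real $I_\nu\times4s$ matrices of ranks $r_\nu$. A generic real combination of the rows of $C$ has $s$ nonzero quaternion entries. By Lemma 1, it defines a bilinear form on $\mathbb R^{4s}\times\mathbb R^{4s}$ of rank at least $\rho s$. Purity makes this form vanish on the product of the row spaces of $A$ and $B$. Hence $r_1+r_2\le8s-\rho s=2gs$, and likewise for the other pairs. It follows that

$$
\sum_\nu r_\nu I_\nu=\sum_\nu\Big(\frac I2-I_\nu\Big)(r_1+r_2+r_3-r_\nu)\le gsI.
$$

The matrices of rank $r_\nu$ have dimension $r_\nu(I_\nu+4s-r_\nu)\le r_\nu I_\nu+4s^2$. Summing proves (b). ∎

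With $E_\nu=\mathbb H$, the construction in (a) shows that $\mathcal M_\omega(R)$ itself has dimension $(12+o(1))nR$ for $R=o(n^2)$. The difference between the weights in Theorem 1 is thus caused entirely by purity.

**Example 1 (The video format of [1]).** Take the format $144\times176\times150$. For $R=10$, the pure tensors represented by any single order have dimension at most $10600$, while those represented by the uniform ensemble have dimension at least $13020$. For $R=20$, the two bounds are $23600$ and $25500$.

**Remark 1 (Matrices).** Theorem 2.11 in the arXiv version of [4] gives the dimension $6nr-3r^2$ for pure $n\times n$ matrices of rank at most $r$. We do not use this formula, and it cannot hold in general. For $r=1$, the argument in (b) gives the upper bound $4n+8$.

### 3.2 The Real-Part Equations with One Factor Fixed

When $R\ge n$, the ranks of the factor matrices no longer yield a useful bound. We instead estimate the codimension of the equations $\operatorname{Re}[\![A,B,C]\!]=0$ directly.

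**Definition 2 (Spread families).** A vector $c\in\mathbb H^m$ is *supported in* a subspace $V\subset\mathbb R^m$ if its four real coordinate vectors lie in $V$. For $D>0$, a finite family is *$D$-spread* if, for every $V$, at most $D\dim V$ of its members are supported in $V$.

**Lemma 2 (Extracting a spread family).** *Let $c_1,\dots,c_s\in\mathbb H^m$ and $D>0$. There is a subspace $V\subset\mathbb R^m$ with the following properties, where $S$ indexes the vectors supported in $V$.*

*(a) $D\dim V\le|S|$.*

*(b) The projections $c_r^\perp$ to $V^\perp$, for $r\notin S$, are $D$-spread.*

*(c) For some rational matrix $G$ with $\lceil s/D\rceil$ rows, the vectors $Gc_r^\perp$, for $r\notin S$, are $D$-spread.*

*Proof.* Choose $V$ to maximize $|S|-D\dim V$. Comparison with the zero subspace gives (a). Comparison with $V\oplus V'$, for $V'\subset V^\perp$, gives (b). Each subfamily in (b) has a smallest supporting subspace. Choose $G$ to have maximal rank on each of these finitely many subspaces. This is a nonempty Zariski-open condition, and it gives (c). ∎

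Now fix $C\in\mathbb H^{m\times s}$ with $D$-spread columns. For $w\in\mathbb R^m$, let $M_r(w)$ be the $4\times4$ matrix of $\tau(\cdot,\cdot,w^Tc_r)$, and put $M(w)=\operatorname{diag}(M_1(w),\dots,M_s(w))$. For an array $T=(T_{ij})_{i,j\le n}$ of vectors in $\mathbb R^m$, let $\mathbf M(T)$ be the block matrix $[M(T_{ij})]$. If $\mathbf a,\mathbf b\in\mathbb R^{4ns}$ list the real coordinates of $A,B\in\mathbb H^{n\times s}$ row by row, then

$$
\langle T,\operatorname{Re}[\![A,B,C]\!]\rangle=\mathbf a^T\mathbf M(T)\mathbf b. \tag{4}
$$

We extend $M_r$, $M$ and $\mathbf M$ linearly to complex arguments.

The next lemma is a block analogue of Flanders' bound for spaces of low-rank matrices [8]. Its proof uses the leading-entry method of Meshulam [9].

**Lemma 3 (Large rank in a subspace).** *Let $\mathbb F=\mathbb R$, or let $\mathbb F=\mathbb C$ and $\rho=4$. Every $\mathbb F$-subspace $\mathcal K\subset\mathbb F^{n\times n\times m}$ contains an array $T$ with*

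$$
\operatorname{rank}\mathbf M(T)\ge\rho ns-\frac{\rho D}{n}\operatorname{codim}_{\mathbb F}\mathcal K.
$$

*Proof.* We first show that every subspace $W\subset\mathbb F^m$ contains a vector $w$ with

$$
\operatorname{rank}M(w)\ge\rho\,(s-D\operatorname{codim}W). \tag{5}
$$

A real subspace $W$ annihilates at most $D\operatorname{codim}W$ columns of $C$. For generic $w\in W$, Lemma 1 applies to all the other columns, which proves (5) over $\mathbb R$.

For complex $W$, write $W\cap\overline W$ and $W+\overline W$ as the complexifications of real spaces $W_1\subset W_2$. Their codimensions sum to $2\operatorname{codim}W$. Let $w\in W$ be generic. If $W_1$ does not annihilate $c_r$, then $M_r(w)$ has rank $4$. If $W_2$ does not annihilate $c_r$, then $M_r(w)+\overline{M_r(w)}=M_r(w+\bar w)$ has rank $4$, so $M_r(w)$ has rank at least $2$. Hence

$$
\operatorname{rank}M(w)\ge2(s-D\operatorname{codim}W_1)+2(s-D\operatorname{codim}W_2),
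$$

which is (5).

Order the positions $(i,j)$ lexicographically. Let $W_{ij}$ consist of the entries $T_{ij}$ of those $T\in\mathcal K$ that vanish at all earlier positions. Then $\sum_{i,j}\operatorname{codim}W_{ij}=\operatorname{codim}\mathcal K$.

Given vectors $w_{ij}\in W_{ij}$, choose corresponding arrays $T^{(ij)}\in\mathcal K$ and form $\mathbf M\big(\sum\epsilon^{-ni-j}T^{(ij)}\big)$. Multiply block row $i$ by $\epsilon^{ni}$ and block column $j$ by $\epsilon^j$. As $\epsilon\to0$, the result tends to $[M(w_{ij})]$. The largest rank on $\mathcal K$ is therefore at least the rank of this matrix.

Choose $w_{ij}$ as in (5) on one cyclic diagonal, and zero elsewhere. The ranks of the blocks then add. Averaging over the $n$ cyclic diagonals proves the lemma. ∎

We need one result on geometric rank, due to Kopparty, Moshkovitz and Zuiddam [10, Theorems 3.1 and 3.2]. For a complex matrix $\mathbf M(T)$ depending linearly on $T$,

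$$
\operatorname{codim}\{(\mathbf a,\mathbf b):\mathbf a^T\mathbf M(T)\mathbf b=0\text{ for all }T\}=\min_t\,(t+\operatorname{codim}\Sigma_t). \tag{6}
$$

Here the codimensions are complex, and $\Sigma_t=\{T:\operatorname{rank}\mathbf M(T)=t\}$ ranges over the nonempty rank strata. We combine (6) with the tangent-space argument used by Cohen and Moshkovitz [11].

**Lemma 4 (Solutions of the real-part equations).** *Let $C\in\mathbb H^{m\times s}$ have $D$-spread columns, let $E$ be a real tensor, and put*

$$
Z=\{(A,B)\in(\mathbb H^{n\times s})^2:\operatorname{Re}[\![A,B,C]\!]=E\}.
$$

*(a) $\dim Z\le2gns+16Ds$.*

*(b) If $g=2$ and $D=n/2$, then $\dim Z\le6ns$.*

*Proof.* Assume that $Z$ is nonempty, and let $\ell$ be its codimension in $\mathbb R^{8ns}$. Write $\beta(A,B)=\operatorname{Re}[\![A,B,C]\!]$.

(a) Choose a point $y$ on a smooth submanifold $Y\subset Z$ of codimension $\ell$. The differential $d\beta_y$ vanishes on the tangent space of $Y$. Hence $\mathcal K=(\operatorname{range}d\beta_y)^\perp$ has codimension at most $\ell$.

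For $T\in\mathcal K$, the quadratic form $Q=\langle T,\beta\rangle$ is critical at $y$ and constant on $Y$. Thus $Q(y'-y)=0$ for all $y'\in Y$, and $Q$ vanishes on the tangent space at $y$. By (4), $Q$ is positive definite on a subspace of dimension $\operatorname{rank}\mathbf M(T)$. This rank is therefore at most $\ell$. Lemma 3 now gives $\ell\ge\rho ns-\rho D\ell/n$, so

$$
\ell\ge\frac{\rho ns}{1+\rho D/n}\ge\rho ns-\rho^2Ds.
$$

Since $8-\rho=2g$ and $\rho\le4$, this proves (a).

(b) Complexify $\beta$. Its local fiber dimension is upper semicontinuous, and is invariant under nonzero scalings because $\beta$ is homogeneous. No fiber therefore has larger dimension than the zero fiber. Since real dimension is at most the dimension of the complexification, $\ell$ is at least the quantity in (6).

Let $T_0$ be a smooth point of a top-dimensional component of $\Sigma_t$, with tangent space $\mathcal K$. For $T\in\mathcal K$, the matrix $\mathbf M(T)$ is tangent to the rank-$t$ matrices, so it maps $\ker\mathbf M(T_0)$ into $\operatorname{range}\mathbf M(T_0)$. Its rank is thus at most $2t$. Lemma 3 gives $2t\ge4ns-2\operatorname{codim}\Sigma_t$. Hence $\ell\ge2ns$. ∎

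The spread assumption can be removed if we count tensors instead of factors.

**Lemma 5 (An arbitrary fixed factor).** *Fix any $C\in\mathbb H^{m\times s}$ and any real tensor $E$. The tensors $[\![A,B,C]\!]\in\mathbb H^{n\times n\times m}$ with real part $E$ form a set of dimension at most $3gns$.*

*Proof.* For $g=3$, the parameter count $8ns$ suffices. For $g=2$, apply Lemma 2 with $D=n/2$, and split the tensor along $V\oplus V^\perp$ in the third mode. Both pieces have prescribed real parts. The first ranges over dimension at most $3n^2\dim V\le6n|S|$. The second involves only the components outside $S$, and ranges over dimension at most $6n(s-|S|)$ by Lemma 4(b). ∎

### 3.3 Proof of Theorem 1

The lower bound follows from Proposition 1(a) and $q\le2\sqrt R$. If $n<gq$, that bound is negative and holds trivially.

For the upper bound, put $D=(nR)^{1/3}$. Since $1\le R\le n^2$,

$$
D\ge1,\qquad R/D\le D,\qquad n(R/D)^2=DR. \tag{7}
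$$

Let $X=[\![A,B,C]\!]$ be pure. Apply Lemma 2 to each factor, obtaining $V_\nu$, $S_\nu$ and $G_\nu$. There are countably many choices of $\dim V_\nu$, $S_\nu$ and $G_\nu$, so we may fix them. Put $v=\max_\nu\dim V_\nu\le R/D$. Let $S_0$ consist of the indices in none of $S_1,S_2,S_3$, and let $S'_\nu$ consist of those in $S_\nu$ only.

Denote projection to $V_\nu$ and $V_\nu^\perp$ by $\parallel$ and $\perp$. These projections split $X$ into eight pure blocks. We specify $X$ in three steps, bounding the dimension of each step with the earlier data held fixed.

*Step 1.* Specify:

- the subspaces $V_\nu$;
- all vectors $a_r^\parallel,b_r^\parallel,c_r^\parallel$;
- all vectors $G_1a_r^\perp,G_2b_r^\perp,G_3c_r^\perp$;
- the four blocks of $X$ with at least two parallel modes.

Since $v\le v^2$, (7) bounds the dimension of these data by

$$
3nv+12vR+12\lceil R/D\rceil R+9nv^2\le48DR.
$$

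*Step 2.* Specify the matrices $A_0,B_0,C_0$ with columns $a_r^\perp,b_r^\perp,c_r^\perp$ for $r\in S_0$. They determine $X^{\perp\perp\perp}=[\![A_0,B_0,C_0]\!]$. Purity gives

$$
\operatorname{Re}[\![A_0,B_0,G_3C_0]\!]=0.
$$

The matrix $G_3C_0$ was fixed in Step 1 and has $D$-spread columns. By Lemma 4(a), the pair $(A_0,B_0)$ ranges over dimension at most $(2gn+16D)|S_0|$. The same holds for the other two pairs. By (2), this step has dimension at most $(3gn+24D)|S_0|$.

*Step 3.* Three blocks remain. Only the components in $S_0\cup S'_3$ contribute to $X^{\perp\perp\parallel}$, and the contribution of $S_0$ is already known. The contribution of $S'_3$ has a known third factor and, by purity, a known real part. Lemma 5 bounds its dimension by $3gn|S'_3|$. The other two blocks are treated in the same way.

The sets $S_0,S'_1,S'_2,S'_3$ are disjoint, so the total is at most $3gnR+72DR$. Finally, $D/n=(R/n^2)^{1/3}$. ∎

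## 4 Limits of Decompositions

A least-squares fit of a pure tensor need not itself be pure. The tensors that can be fitted to arbitrary accuracy are those in $\overline{\mathcal M_\omega(R)}$, and we now measure the pure part of this closure.

### 4.1 Detached Modes and the Limit Dimension

Write $x*_tw=t\,xw+(1-t)\,wx$.

**Definition 3 (Detached modes).** Mode 1 is *detached* if

$$
\omega_{213}=\omega_{312}=0\quad\text{and}\quad\omega_{123}\omega_{321}=\omega_{132}\omega_{231}.
$$

In that case $\mu(a,b,c)=a*_t(b*_{t'}c)$, where $t=\omega_{123}+\omega_{132}$ and $t'=\omega_{123}+\omega_{231}$. Set

$$
\kappa_1=\begin{cases}3,&\text{if mode 1 is detached and }t\in\{0,1\},\\ 15/4,&\text{if mode 1 is detached and }0<t<1,\\ 4,&\text{otherwise.}\end{cases}
$$

Define $\kappa_2,\kappa_3$ by relabeling, and put $\Gamma=\kappa_1+\kappa_2+\kappa_3$.

If two modes are detached, say 1 and 3, then only the orders $123$ and $321$ can occur, and $\omega_{123}\omega_{321}=0$. So this happens exactly for single orders. Table 2 lists the resulting cases.

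**Table 2.** Values of $\Gamma$.

| Weights | Example of $\mu$ | $\Gamma$ |
|---|---|---|
| a single order | $abc$ | $10$ |
| exactly one detached mode, $t\in\{0,1\}$ | $(abc+acb)/2$ | $11$ |
| exactly one detached mode, $0<t<1$ | $(abc+bca)/2$ | $47/4$ |
| no detached mode | any six positive weights | $12$ |

**Theorem 2 (Dimension of the pure limits).** *Fix the weights $\omega$.*

*(a) Let $1\le R\le n^2$. If at least two orders have positive weight, then $\bar d_\omega(n,R)\le\Gamma nR$. For a single order, $\bar d_\omega(n,R)\le\min\{10nR+12R^2,\ 11nR\}$.*

*(b) If $R\to\infty$ and $R/n^2\to0$, then $\overline{\mathcal M_\omega(R)}\cap\mathcal P$ contains a linear space of dimension at least $(\Gamma-o(1))nR$.*

*Under the assumptions of (b), it follows that $\bar d_\omega(n,R)\sim\Gamma nR$, provided that at least two orders are used or $R=o(n)$.*

### 4.2 Upper Bounds

*Proof of Theorem 2(a).* Let $U(B,C)\subset\mathbb H^{n\times n}$ be the real span of the matrices $[\mu(x,b_{jr},c_{kr})]_{j,k}$, for $x\in\mathbb H$ and $r\le R$. It has dimension at most $4R$ and contains every slice $X(i,:,:)$ of $X=[\![A,B,C]\!]$. Let $W(B,C)$ be the span of the $R$ matrices with $x=1$.

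The condition $\dim W(B,C)=R$ is Zariski open, and coordinate vectors satisfy it because $R\le n^2$. Let $\mathcal U$ be the closure, in the union of the real Grassmannians, of the spaces $U(B,C)$ for such pairs. Then $\dim\mathcal U\le8nR$. By density and compactness, the slices of any $X\in\overline{\mathcal M_\omega(R)}$ lie in a common $U\in\mathcal U$.

We claim that the pure matrices in any $U\in\mathcal U$ form a space of dimension

$$
\dim U-\dim\operatorname{Re}U\le\kappa_1R. \tag{8}
$$

Only the detached case needs proof. There $\mu(x,b,c)=x*_t\mu(1,b,c)$. Passing to a subsequence, we obtain an $R$-dimensional space $W$ with $\mathbb H*_tW\subset U$. The matrices $\operatorname{Re}(x*_tw)=\operatorname{Re}(xw)$, for $x=1,\mathbf i,\mathbf j,\mathbf k$, are the four real coordinates of $w$ up to sign. Hence $4\dim\operatorname{Re}U\ge\dim W=R$, which gives the bound $15R/4$.

If $t\in\{0,1\}$, associativity gives $\mathbb H*_tU\subset U$, a property preserved under limits. The same argument then yields $4\dim\operatorname{Re}U\ge\dim U$, which gives $3R$. This proves (8).

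Choosing $U$ and then the $n$ slices, in any one of the modes, shows that

$$
\bar d_\omega(n,R)\le(8+\min_\nu\kappa_\nu)\,nR.
$$

This is $11nR$ for a single order and $\Gamma nR$ otherwise.

By (8), a pure limit $X$ also lies in $V_1\otimes V_2\otimes V_3\otimes\mathbb H$ for real subspaces $V_\nu\subset\mathbb R^n$ of dimensions $r_\nu\le\kappa_\nu R$. Projecting an approximating sequence shows that $X$ is a limit of decompositions whose columns are supported in these subspaces. For fixed subspaces, such limits have dimension at most $4R\sum r_\nu$. Adding the dimensions of the Grassmannians gives

$$
\sum_\nu r_\nu(n-r_\nu+4R)\le\Gamma nR+12R^2. \qquad ∎
$$

### 4.3 Lower Bounds

We first construct limits for each mode separately, and then combine them using the same components.

**Definition 4 (Schemes).** A *test* of size $K$ for mode 1 is a pair $b^\epsilon,c^\epsilon\in\mathbb H^K$ depending on $\epsilon>0$. Its output on $x\in\mathbb H^K$ is $\sum_{\sigma=1}^K\mu(x_\sigma,b^\epsilon_\sigma,c^\epsilon_\sigma)$.

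A *scheme* of size $K$ and dimension $e$ consists of finitely many tests and real-linear maps $F^\epsilon:\mathbb R^e\to\mathbb H^K$. We require that, as $\epsilon\to0$, the outputs on $F^\epsilon(y)$ converge to pure quaternions which together determine $y$. Schemes for the other modes are defined analogously.

**Lemma 6 (Existence of schemes).** *For each mode $\nu$, there are schemes with $e/K$ arbitrarily close to $\kappa_\nu$.*

*Proof.* Take $\nu=1$.

*Case $\kappa_1=3$.* Use $K=1$, the test $(1,1)$, and pure inputs.

*Case $\kappa_1=4$.* We find pairs $(b,c)$ and $(b',c')$ for which $\Delta(x)=\mu(x,b,c)-\mu(x,b',c')$ has pure values and kernel $\mathbb R+\mathbb R\mathbf k$. If $p_1>0$, the pairs $(1,1)$ and $(\mathbf k,-\mathbf k)$ give

$$
\Delta(x)=p_1(x+\mathbf kx\mathbf k).
$$

If $p_1=0$, the pairs $(\mathbf i,\mathbf j)$ and $(\delta\mathbf k,1)$ give

$$
\Delta(x)=2(\omega_{123}\omega_{321}-\omega_{132}\omega_{231})(x\mathbf k-\mathbf kx),
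$$

and the coefficient is nonzero because mode 1 is not detached. Permuting $\mathbf i,\mathbf j,\mathbf k$ cyclically gives a second such map $\Delta'$, with kernel $\mathbb R+\mathbb R\mathbf i$.

For $z\in\mathbb H^K$ with $\sum z_\sigma=0$, put $F^\epsilon(z)=\epsilon^{-1}\operatorname{Re}z+\operatorname{Im}z$. The test with $(b,c)$ in position $\sigma$ and $(b',c')$ elsewhere outputs $\Delta(z_\sigma)$. A second test outputs $\Delta'(z_\sigma)$. The test with $(\epsilon\mathbf i,1)$ in position $\sigma$ and zeros elsewhere has limiting output $(\operatorname{Re}z_\sigma)\mathbf i$. These outputs determine $z$, so $e=4K-4$.

*Case $\kappa_1=15/4$.* Write $*$ for $*_t$, and put $\lambda=2t-1\in(-1,1)$. For pure $x,w$ we have $x*w=-x\cdot w+\lambda\,x\times w$. Hence, for pure $x,w,z$,

$$
x*(w*z)-(x*w)*z=(1-\lambda^2)\big((x\cdot w)z-(w\cdot z)x\big). \tag{9}
$$

Take $K=4$, and identify $\mathbb H^4$ with $\mathbb H\otimes_{\mathbb R}\mathbb H$ using the basis $(f_0,f_1,f_2,f_3)=(1,\mathbf i,\mathbf j,\mathbf k)$ of the second factor. Each real-linear map $\phi:\mathbb H\to\mathbb H$ gives a test with entries $(\phi(f_\sigma),1)$. Its output on $x\otimes w$ is $x*\phi(w)$.

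For pure $u,v$ and a real $3\times3$ matrix $S$, use the input

$$
u\otimes1+\epsilon^{-1}\sum_{\alpha,\beta=1}^3S_{\alpha\beta}\big(f_\alpha\otimes f_\beta-(f_\alpha*f_\beta)\otimes1\big)+\epsilon^{-2}(v\otimes1-1\otimes v).
$$

The test $\phi(w)=w$ outputs $u$. For $z=\mathbf i,\mathbf j,\mathbf k$, the test $\phi(w)=\epsilon\,w*z$ annihilates the last term, and by (9) its output tends to $(1-\lambda^2)((\operatorname{tr}S)z-Sz)$. The output of $\phi(w)=\epsilon^2\operatorname{Re}w$ tends to $v$. All these limits are pure, and $S\mapsto(\operatorname{tr}S)\mathrm{Id}-S$ is injective. Thus $e=3+9+3=15$. ∎

To combine the schemes, we cancel a cheap leading term and keep the first-order terms, as in Schönhage's border-rank constructions [12]. Interference between tests is prevented by complementary sets, the extremal configuration in Bollobás' set-pair inequality [13].

*Proof of Theorem 2(b).* Fix a scheme $F_\nu^\epsilon$ of dimension $e_\nu$ for each mode. By taking disjoint copies, we may assume that they have a common size $K$.

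Let $L$ be the total number of tests, and choose $h$ with $\binom{2h}{h}\ge2L$. Each test consists of two vectors, belonging to two different modes. Attach to these vectors complementary $h$-element subsets of $\{1,\dots,2h\}$, so that all $2L$ subsets are distinct. Two attached sets then cover $\{1,\dots,2h\}$ exactly when they come from the two vectors of one test.

For $q\ge2$, write $[q]=\{1,\dots,q\}$, and assume $n\ge Lq^h$. We use $Kq^{2h}$ components, indexed by $(u,\sigma)\in[q]^{2h}\times[K]$. The factor matrices have two kinds of rows.

*Fixed rows.* A test vector $f^\epsilon$ with attached set $J$ contributes $q^h$ rows to the factor matrix of its mode. These rows are indexed by $z\in[q]^J$. The entry in column $(u,\sigma)$ is $f^\epsilon_\sigma$ if $u|_J=z$, and zero otherwise. Each factor has at most $Lq^h$ fixed rows.

*Free rows.* For each remaining row of factor $\nu$, choose an array $y:[q]^{2h}\to\mathbb R^{e_\nu}$ whose sum along every axis-parallel line is zero. Such arrays form a space of dimension $e_\nu(q-1)^{2h}$. The entry in column $(u,\sigma)$ is $F^\epsilon_\nu(y(u))_\sigma$.

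Consider a tensor entry with one free index and two fixed indices $(J,z)$ and $(J',z')$. It is a linear function of

$$
\sum_{u:\ u|_J=z,\ u|_{J'}=z'}y(u).
$$

If $J\cup J'$ misses a coordinate, this sum is zero. Otherwise, the two fixed rows come from one test, which must belong to the scheme of the free mode. The sum then has a single term, and the entry is the output of that test on $F^\epsilon_\nu(y(u))$. Every test of this scheme occurs with every $u$. As $\epsilon\to0$, the entries with exactly one free index therefore converge to pure values. These values depend linearly on the arrays $y$ and determine them.

Next consider the entries with no free index. They form at most $L^3$ blocks. Each is a quaternion multiple of a real tensor

$$
\sum_u\mathbf e_{u|_J}\otimes\mathbf e_{u|_{J'}}\otimes\mathbf e_{u|_{J''}},
$$

where $\mathbf e_z$ denotes a coordinate vector. At most $3h/2$ coordinates lie in two or more of $J,J',J''$. Once these are fixed, the sum over the other coordinates has rank one. Since $\mu(x,1,1)=x$, a quaternion multiple of a real rank-one tensor is a single component. For each $\epsilon$, we can thus cancel all entries with no free index, and change no others, using at most $L^3q^{3h/2}$ further components.

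After this cancellation, multiply the fixed slices by $\eta^{-1}$ and the free slices by $\eta^2$ in every mode. Entries with one free index are unchanged. Those with two or three are multiplied by $\eta^3$ or $\eta^6$. Let $\eta\to0$ and then $\epsilon\to0$. If $R\ge Kq^{2h}+L^3q^{3h/2}$, we obtain a linear subspace of $\overline{\mathcal M_\omega(R)}\cap\mathcal P$ of dimension at least

$$
(e_1+e_2+e_3)(q-1)^{2h}(n-Lq^h).
$$

Choose the largest $q$ with $R\ge Kq^{2h}+L^3q^{3h/2}$. As $R\to\infty$ with $R=o(n^2)$, we have $Kq^{2h}\sim R$ and $Lq^h=o(n)$. The displayed bound is therefore asymptotic to $(e_1+e_2+e_3)nR/K$. By Lemma 6, its coefficient can be taken arbitrarily close to $\Gamma$. ∎

### 4.4 Consequences for Weights and Approximation

In [1], the OE-QCP rank of a tensor is the least $R$ for which (1) holds with some choice of weights.

**Corollary 1 (Typical weights and typical nonexistence).** *Consider $n\times n\times n$ tensors with $R/n^2\to0$.*

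*(a) The pure tensors of OE-QCP rank at most $R$ have dimension $(9+o(1))nR$. Outside a subset of dimension $(6+o(1))nR$, all their $R$-component decompositions have balanced weights.*

*(b) Fix $\omega$ and let $R\to\infty$. The pure tensors $X$ with*

$$
\inf_{A,B,C\in\mathbb H^{n\times R}}\|X-[\![A,B,C]\!]\|_F=0
$$

*have dimension at least $(10-o(1))nR$. Outside a subset of dimension at most $(9+o(1))nR$, they have OE-QCP rank greater than $R$. For these tensors, the infimum is not attained and every minimizing sequence of factors is unbounded.*

*Proof.* The bounds in Theorem 1 are uniform in $\omega$, and a union over weights adds at most five to the dimension. Apply this to all weights, and then to the unbalanced weights, to obtain (a). Part (b) follows from (a) and Theorem 2(b), since a bounded minimizing sequence would have a subsequence converging to an exact decomposition. ∎

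## 5 Conclusion

Purity separates quaternion CP models that have the same number of parameters. For $R=o(n^2)$, exact decompositions of pure tensors asymptotically retain three quarters of the degrees of freedom when even and odd orders are balanced, and one half otherwise. When also $R\to\infty$, limits retain more, and asymptotically all of them when no mode is detached. This additional freedom is reached only by diverging factors.

One case of the limit problem remains open. For a single order, with $R=o(n^2)$ but $R/n\not\to0$, we have shown only that the coefficient lies between $10$ and $11$. It would also be of interest to determine both dimensions when $R$ is proportional to $n^2$.
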